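# Order-Dependent Rates for Memory-friendly Deterministic Incremental Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The Snapshot-based Incremental Gradient (SIG) method reads $N$ smooth, possibly non-convex components sequentially and stores $\mathcal O(1)$ vectors. Its original analysis requires $\mathcal O(\kappa^2\log(1/\epsilon))$ passes for a strongly convex sum. We show that the number of passes is governed by a condition number $\hat\kappa$ that depends on the order of the data. It is $\mathcal O(\kappa)$ for every order and $\tilde{\mathcal O}(1+\kappa\sqrt{d/N})$ for most orders. Up to a logarithmic factor, SIG needs $\hat\kappa$ passes, and a new momentum variant with the same storage needs $\sqrt{\hat\kappa}$. The variant matches accelerated gradient descent on the worst orders and improves on it polynomially on most orders when $N\gg d$. Both guarantees are deterministic and allow a proximal term. Matching lower bounds show that their dependence on the order is tight.

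## 1 Introduction

This paper studies the problem

$$\min_{w\in\mathbb R^d}P(w)=F(w)+r(w),\qquad F(w)=\frac1N\sum_{i=1}^Nf_i(w),\tag{1}$$

where the $f_i$ are $L$-smooth, $F$ is $\mu$-strongly convex and $r$ is convex. The components need not be convex. We write $\kappa=L/\mu$.

When the data exceed main memory, a solver should read them sequentially and avoid keeping a table of gradients. [Xie et al., 2018] designed SIG, a cyclic form of SVRG [Johnson and Zhang, 2013], for this purpose. Their main theorem gives $\mathcal O(N\kappa^2\log(1/\epsilon))$ gradient evaluations for any order when $r=0$. They left the proximal case open and proposed a momentum variant without a guarantee.

Later work reduced the dependence on $\kappa$; we omit logarithms in this overview. For convex components, [Malinovsky et al., 2021] obtained $N\kappa^{3/2}$ in cyclic order, with further gains for random orders when $N$ is large. The order $N\kappa$ is known with $\mathcal O(N)$ stored vectors [Huang et al., 2021] and with $\mathcal O(1)$ vectors [Medyakov et al., 2025]. The strongest sequential baseline is Accelerated Gradient Descent (AGD) [Nesterov, 2013]. Its cost $N\sqrt\kappa$ is worst-case optimal among deterministic methods in high dimension [Woodworth and Srebro, 2016].

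Faster rates are known with additional structure or with random access. If the components are convex and each Hessian is within $\delta\ge\mu$ of $\nabla^2F$, then $N\sqrt{\delta/\mu}+\sqrt\kappa$ evaluations suffice [Kovalev et al., 2022]. For individual data points, however, $\delta$ is usually comparable to $L$. [Shamir, 2016] treats least squares after one shuffle. With independent sampling and non-convex components, SVRG costs $N+\sqrt N\kappa$ and Katyusha X costs $N+N^{3/4}\sqrt\kappa$ [Allen-Zhu, 2018a].

We show that a deterministic property of the stored order can replace random access. We measure it by a *discrepancy* $\Delta\le10L$ and put

$$\hat\kappa=1+\frac\kappa N+\frac\Delta\mu .$$

Our contributions are the following.

- SIG needs $\mathcal O(N\hat\kappa\log(\hat\kappa/\epsilon))$ evaluations under the assumptions of [Xie et al., 2018], also in the proximal case (Theorem 1).
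- A sequential momentum variant, SIG-A, needs $\mathcal O(N\sqrt{\hat\kappa}\log(1/\epsilon))$ evaluations and $\mathcal O(1)$ vectors (Theorem 2). For most fixed orders this is $\tilde{\mathcal O}(N+N^{3/4}d^{1/4}\sqrt\kappa)$, and for quadratics the factor $d^{1/4}$ disappears (Corollary 1).
- For $\max\{120\mu,L/N\}\le\Delta\le L$, no choice of epoch step sizes improves the first rate, and no deterministic sequential method improves the second (Theorem 3).

**Table 1:** Methods with $\mathcal O(1)$ stored vectors. Logarithms are omitted.

| Algorithm | Data access | Non-convex $f_i$ | Gradient evaluations |
|---|---|---|---|
| SIG [Xie et al., 2018] | Sequential | Yes | $N\kappa^2$ |
| Cyclic SVRG [Malinovsky et al., 2021] | Sequential | No | $N\kappa^{3/2}$ |
| [Medyakov et al., 2025] | Sequential | No | $N\kappa$ |
| AGD | Sequential | Yes | $N\sqrt\kappa$ |
| Katyusha X [Allen-Zhu, 2018a] | Random | Yes | $N+N^{3/4}\sqrt\kappa$ |
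| SIG (Theorem 1) | Sequential | Yes | $N+\kappa+N\Delta/\mu$ |
| SIG-A (Theorem 2) | Sequential | Yes | $N+\sqrt{N\kappa}+N\sqrt{\Delta/\mu}$ |

## 2 Assumptions and Notations

We keep the two assumptions of [Xie et al., 2018] throughout.

**Assumption 1.** *Every $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^d$.*

**Assumption 2.** *The average $F$ is $\mu$-strongly convex.*

The function $r$ is proper, closed and convex. Its domain lies in a closed convex set $X$ with projection $\Pi_X$, and one may always take $X=\mathbb R^d$. We write $w^*$ for the minimizer of $P$, $P^*=P(w^*)$, and $\operatorname{prox}_\psi(w)=\arg\min_u\{\psi(u)+\frac12\|u-w\|^2\}$. We assume $N\ge4$ and set $\ell=\lceil\log_2N\rceil$. The notation $\tilde{\mathcal O}$ hides logarithms of $N$, $d$, $\kappa$, $1/\epsilon$ and the inverse failure probability.

## 3 Preliminary

### 3.1 Discrepancy of a Data Order

An order is a permutation $\sigma$ of $\{1,\dots,N\}$. A *window* is a set $W=\{\sigma(a+1),\dots,\sigma(b)\}$ of consecutively stored indices. Put

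$$h_W(x)=\sum_{i\in W}\big(\nabla f_i(x)-\nabla F(x)\big).$$

**Definition 1.** *An order has discrepancy at most $\Delta>0$ at resolution $\tau\ge0$ if there are $\delta_0,\dots,\delta_\ell\ge0$ with $\sum_{j=0}^\ell2^{-j/2}\delta_j\le\sqrt N\Delta$ such that*

$$\|h_W(x)-h_W(y)\|\le\delta_j\max\{\|x-y\|,\tau\}\tag{2}$$

*for all $x,y\in X$, all $j$, and all windows with $|W|\le2^j$.*

The resolution is $\tau=0$ unless stated otherwise. We need $\tau>0$ only to treat typical orders without assuming any regularity of the Hessians.

Definition 1 places no restriction on the problem. If each $\nabla f_i-\nabla F$ is $\delta$-Lipschitz, then $\delta_j=2^j\delta$ is admissible. Since $\sum_{j\le\ell}2^{j/2}\le5\sqrt N$, every order has discrepancy at most

$$\Delta=5\delta.\tag{3}$$

In particular, $\Delta=10L$ is always valid.

### 3.2 Orders with Small Discrepancy

The discrepancy benefits from cancellation inside a window, so it can be small even when the components differ greatly. Suppose $K$ divides $N$ and $f_{\sigma(t+K)}-f_{\sigma(t)}$ is affine for every $t$, so that $K$ types of curvature are stored in rotation. Any $K$ consecutive terms contribute a constant to $h_W$. Hence $\delta_j=2L\min\{2^j,K\}$ is admissible, and $\Delta=\mathcal O(L\sqrt{K/N})$ in every dimension.

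Similar cancellation occurs for most orders of any dataset with $N\gg d$.

**Proposition 1.** *Let $p\in(0,1)$. All but a fraction $p$ of the orders have discrepancy at most $9(\ell+1)L\sqrt{H/N}$ in each of the following cases.*

*(a) The $f_i$ are quadratic, $\tau=0$, and $H=\log(2dN^2/p)$.*

*(b) $X$ is a ball of radius $R_0$, $\tau>0$, and $H=\log\big(N^25^d(1+2NR_0/\tau)^{2d}/p\big)$.*

Appendix C contains the proof.

## 4 Proximal Snapshot-based Incremental Gradient Algorithm

Both methods use the routine in Algorithm 1, which reads one window of the current pass.

> **Algorithm 1:** $\mathrm{Sweep}(w_0,G,\psi,n)$ with step size $\eta$
>
> **for** $t=0,\dots,n-1$ **do**
> &emsp; read the next index $i_t$
> &emsp; $w_{t+1}=\operatorname{prox}_{\eta\psi}\big(w_t-\eta(\nabla f_{i_t}(w_t)-\nabla f_{i_t}(w_0)+G)\big)$
> **return** $w_n$

Starting from $w^0\in X$, an epoch of SIG is

$$w^{s+1}=\mathrm{Sweep}\big(w^s,\nabla F(w^s),r,N\big).$$

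For $r=0$ this is exactly the algorithm of [Xie et al., 2018].

Their analysis compares an epoch with a single gradient step of length $\eta N$, which requires $\eta NL\lesssim1$. We allow $\eta NL\gg1$. The errors within a window cancel when they are evaluated at a common point, so the task is to control how far the iterates move within windows. We bound the sum of their squared movements at all dyadic scales simultaneously.

## 5 Convergence Analysis

The following lemma describes one sweep.

**Lemma 1.** *Suppose the order has discrepancy at most $\Delta$ at resolution $\tau$, $\eta\le1/L$, and $\eta N\Delta\le\gamma\le2^{-10}$. Let $w_0\in X$, let $\psi$ be proper, closed and convex with domain in $X$, and put*

$$\Psi=F+\psi+\langle G-\nabla F(w_0),\cdot\rangle .$$

*Let $\hat w$ minimize $\Psi$ among the iterates $w_1,\dots,w_n$ of Algorithm 1. Then for every $v\in\operatorname{dom}\psi$,*

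$$2\eta n\big(\Psi(\hat w)-\Psi(v)\big)+\frac{\|w_n-\hat w\|^2}{128\gamma}\le3\|v-w_0\|^2+N\tau^2.\tag{4}$$

We prove Lemma 1 in Appendix A. The point $\hat w$ is used only in the analysis. Inequality (4) plays the role that Theorem 3.1 of [Allen-Zhu, 2018a] plays for independent sampling.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and the order of every epoch has discrepancy at most $\Delta$ at resolution $\tau$. Let*

$$\eta\le\min\Big\{\frac1L,\frac1{2^{10}N\Delta}\Big\},\qquad\theta=\min\Big\{\frac14,\frac{\eta\mu N}8\Big\}.$$

*Then SIG satisfies*

$$\|w^S-w^*\|^2\le\frac2\theta(1-\theta)^S\|w^0-w^*\|^2+\frac{N\tau^2}{\theta^2}.$$

**Remark 1.** For $\tau=0$ and the largest step size, $1/\theta=\mathcal O(\hat\kappa)$. Relative accuracy $\epsilon$ therefore costs $\mathcal O(N\hat\kappa\log(\hat\kappa/\epsilon))$ evaluations. The orders may change between epochs, even adaptively.

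**Remark 2.** The universal value $\Delta=10L$ replaces the factor $N\kappa^2$ of [Xie et al., 2018] by $N\kappa$, an order already known for related methods. The main new content is the further gain when $\Delta\ll L$.

*Proof.* Put $T=\eta N$. As in [Davis and Drusvyatskiy, 2019], we use a Moreau envelope as the potential:

$$V(w)=\min_u\big\{2T(P(u)-P^*)+8\|u-w\|^2\big\}.$$

Let $u$ attain $V(w^s)$ and set $v=(1-\theta)u+\theta w^*$. Apply Lemma 1 with $\Psi=P$ and $\gamma=2^{-10}$, and then use strong convexity:

$$\begin{aligned}
V(w^{s+1})&\le2T(P(\hat w)-P^*)+8\|\hat w-w^{s+1}\|^2\\
&\le2T(P(v)-P^*)+3\|v-w^s\|^2+N\tau^2\\
&\le2T(1-\theta)(P(u)-P^*)+6\|u-w^s\|^2\\
&\qquad+\theta\big(6\theta-T\mu(1-\theta)\big)\|u-w^*\|^2+N\tau^2 .
\end{aligned}$$

The choice of $\theta$ gives $6\le8(1-\theta)$ and $6\theta\le T\mu(1-\theta)$. Hence

$$V(w^{s+1})\le(1-\theta)V(w^s)+N\tau^2.\tag{5}$$

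Taking $u=w^*$ in the definition shows $V(w)\le8\|w-w^*\|^2$. Since $T\mu\ge8\theta$, we also have

$$V(w)\ge\min_u\{8\theta\|u-w^*\|^2+8\|u-w\|^2\}=\frac{8\theta}{1+\theta}\|w-w^*\|^2\ge4\theta\|w-w^*\|^2 .$$

Iterating (5) and inserting these two bounds proves the theorem. □

## 6 Accelerated Variant with Momentum

The outer loop of SIG-A is an accelerated proximal extragradient step [Monteiro and Svaiter, 2013, Kovalev et al., 2022]. It needs an approximate proximal point at which the regularized objective has a small subgradient.

We obtain this point by repeatedly doubling a regularizer, an idea of [Allen-Zhu, 2018b] and [Lan et al., 2023]. Each doubling lets us halve the window length. Between windows, the snapshot gradient is updated by gradient differences, as in SARAH [Nguyen et al., 2017]. All stages then fit into one pass. Set

$$J=\lfloor\log_2N\rfloor-2,\quad n_j=2^{J-j},\quad\lambda_j=\frac{2^{11}}{\eta n_j},\quad\rho=\lambda_0,\quad\beta=\sqrt{\frac\mu{\mu+\rho}} .$$

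> **Algorithm 2:** SIG-A
>
> **input:** $\eta$, $S$, $z^0=w^0\in\operatorname{dom}r$
> **for** $s=0,\dots,S-1$ **do**
> &emsp; $x_0=c_0=(w^s+\beta z^s)/(1+\beta)$
> &emsp; compute $G_0=\nabla F(x_0)$, then start a new pass
> &emsp; **for** $j=0,\dots,J$ **do**
> &emsp;&emsp; $x_{j+1}=\mathrm{Sweep}\big(x_j,G_j,r+\frac{\lambda_j}2\|\cdot-c_j\|^2,n_j\big)$
> &emsp;&emsp; **if** $j<J$ **then**
> &emsp;&emsp;&emsp; read the window $W_j$ of the next $n_j$ indices
> &emsp;&emsp;&emsp; $G_{j+1}=G_j+\frac1{n_j}\sum_{i\in W_j}\big(\nabla f_i(x_{j+1})-\nabla f_i(x_j)\big)$
> &emsp;&emsp;&emsp; $c_{j+1}=(c_j+x_{j+1})/2$
> &emsp; $w^{s+1}=x_{J+1}$
> &emsp; $g=\nabla F(x_{J+1})-G_J+(x_J-x_{J+1})/\eta-\lambda_J(x_{J+1}-c_J)$
> &emsp; $z^{s+1}=\Pi_X\big((1-\beta)z^s+\beta w^{s+1}-\frac\beta\mu g\big)$
> **return** $w^S$

Since $2\sum_jn_j<N$, an epoch takes three sequential passes and at most $4N$ gradient evaluations. Only $\mathcal O(1)$ vectors are kept. Completing the square reduces each proximal step to one for $r$.

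**Lemma 2.** *Under the conditions of Theorem 2 below, $g\in\partial P(w^{s+1})$ and*

$$\|g+\rho(w^{s+1}-x_0)\|\le\frac\rho5\|w^{s+1}-x_0\|+6\lambda_J\sqrt N\tau .$$

We prove Lemma 2 in Appendix B.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and the order of every pass has discrepancy at most $\Delta$ at resolution $\tau$. Let $\eta=\min\{1/L,\,1/(2^{18}N\Delta)\}$ and*

$$\mathcal E_s=P(w^s)-P^*+\frac\mu2\|z^s-w^*\|^2 .$$

*Then $1/\beta=\mathcal O(\sqrt{\hat\kappa})$, and SIG-A satisfies*

$$\mathcal E_S\le(1-\beta)^S\mathcal E_0+\frac{3\rho N^3\tau^2}\beta .$$

**Remark 3.** For $\tau=0$, reaching $\mathcal E_S\le\epsilon\mathcal E_0$ costs

$$\mathcal O\Big(\big(N+\sqrt{N\kappa}+N\sqrt{\Delta/\mu}\big)\log\frac1\epsilon\Big).$$

By (3), this never exceeds the order of AGD. When $N\ge\kappa$, it also never exceeds the order of the similarity bound of [Kovalev et al., 2022].

*Proof.* Since $2^J>N/8$, we have $\beta^{-2}\le1+2^{14}/(\eta\mu N)=\mathcal O(\hat\kappa)$.

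Write $w^+=w^{s+1}$. Lemma 2 and $\lambda_J\le N\rho/4$ give

$$\|g+\rho(w^+-x_0)\|^2\le\rho^2\|w^+-x_0\|^2+6\rho^2N^3\tau^2 .$$

Expanding the square,

$$\langle g,w^+-x_0\rangle\le-\frac{\|g\|^2}{2\rho}+3\rho N^3\tau^2.\tag{6}$$

Nonexpansiveness of $\Pi_X$ and convexity of the squared norm yield

$$\begin{aligned}
\frac\mu2\|z^{s+1}-w^*\|^2\le{}&\frac\mu2(1-\beta)\|z^s-w^*\|^2+\frac{\mu\beta}2\|w^+-w^*\|^2\\
&-\beta\langle g,(1-\beta)z^s+\beta w^+-w^*\rangle+\frac{\beta^2}{2\mu}\|g\|^2 .
\end{aligned}$$

Because $g\in\partial P(w^+)$,

$$P(w^+)-P^*\le(1-\beta)\big[P(w^s)-P^*+\langle g,w^+-w^s\rangle\big]+\beta\Big[\langle g,w^+-w^*\rangle-\frac\mu2\|w^+-w^*\|^2\Big].$$

Adding the last two inequalities and using $(1+\beta)x_0=w^s+\beta z^s$, we obtain

$$\mathcal E_{s+1}\le(1-\beta)\mathcal E_s+(1-\beta^2)\langle g,w^+-x_0\rangle+\frac{\beta^2}{2\mu}\|g\|^2 .$$

Now $(1-\beta^2)/\rho=\beta^2/\mu$, so (6) gives $\mathcal E_{s+1}\le(1-\beta)\mathcal E_s+3\rho N^3\tau^2$. Iterating proves the claim. □

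The next statement involves only the original problem parameters.

**Corollary 1.** *Let $r=0$ and $\epsilon,p\in(0,1)$. Run the methods with projection onto the ball of radius $R_0=\|\nabla F(w^0)\|/\mu$ around $w^0$, using one fixed order in all passes. For all but a fraction $p$ of the orders, they reach $\|w^S-w^*\|^2\le\epsilon\|w^0-w^*\|^2$ within*

$$\tilde{\mathcal O}\big(N+\sqrt{Nd}\,\kappa\big)\quad\text{(SIG)},\qquad\tilde{\mathcal O}\big(N+N^{3/4}d^{1/4}\sqrt\kappa\big)\quad\text{(SIG-A)}$$

*gradient evaluations. For quadratic components no projection is needed, and the bounds are $\tilde{\mathcal O}(N+\sqrt N\kappa)$ and $\tilde{\mathcal O}(N+N^{3/4}\sqrt\kappa)$.*

**Remark 4.** Up to logarithms, SIG-A gains a factor $\min\{\sqrt\kappa,(N/d)^{1/4}\}$ over AGD. For quadratics, the two bounds equal the random-access bounds of [Allen-Zhu, 2018a] up to logarithms.

*Proof.* Let $X$ be the ball and replace $r$ by its indicator. The minimizer is unchanged, since $\|w^0-w^*\|\le R_0\le\kappa\|w^0-w^*\|$. Take $\tau=c\sqrt\epsilon R_0/(N\kappa)^2$ for a small absolute constant $c$. Let $\Delta$ be the smaller of $10L$ and the bound in Proposition 1(b), and use the largest permitted step sizes.

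Then $\hat\kappa$ is both $\mathcal O(\kappa)$ and $\tilde{\mathcal O}(1+\kappa\sqrt{d/N})$. Also $\frac\mu2\|w^S-w^*\|^2\le\mathcal E_S$ and $\mathcal E_0\le L\|w^0-w^*\|^2$. In either theorem, the contribution of $\tau$ to the squared distance is $\mathcal O(N^3\kappa^2\tau^2)$, which is at most $\frac\epsilon2\|w^0-w^*\|^2$ for small $c$. The stated counts follow. For quadratics, use Proposition 1(a) with $X=\mathbb R^d$. □

## 7 Lower Bounds

A *sequential method* visits $f_1,\dots,f_N$ in this order in every pass. While visiting $f_i$, it may query the value and gradient of $f_i$ at several arbitrary points. Its memory is unrestricted.

**Theorem 3.** *Let $120\mu\le\Delta\le L$. The instances below are quadratic, have $r=0$, satisfy Assumptions 1 and 2, and are stored in an order of discrepancy at most $\Delta$.*

*(a) There is a one-dimensional instance on which an epoch of SIG with any $\eta>0$ satisfies*

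$$|w^{s+1}-w^*|\ge(1-50\mu/\Delta)\,|w^s-w^*| .$$

*(b) For every deterministic sequential method that starts at $w^0=0$ and uses $S\ge1$ passes and at most $K$ queries, there is an instance in dimension $K+4S+1$ on which its output $\bar w$ satisfies*

$$\|\bar w-w^*\|^2\ge\tfrac12\big(1-\sqrt{30\mu/\Delta}\big)^{4S}\|w^0-w^*\|^2 .$$

**Remark 5.** If also $\Delta\ge L/N$, then $\hat\kappa=\Theta(\Delta/\mu)$. The rates $\theta$ and $\beta$ are then optimal up to constants, for SIG and for deterministic sequential methods respectively. Part (a) covers adaptive epoch step sizes, including exact line search. Part (b) adapts the two-machine construction of [Arjevani and Shamir, 2015] and the resisting oracle of [Woodworth and Srebro, 2016].

*Proof.* (a) Put $c=\Delta/5$ and choose an odd $m\in[N/4,3N/4]$. Let

$$a=cm/N-\mu,\qquad b=c(N-m)/N+\mu .$$

Both lie in $[c/5,c]$. Take $f_i(w)=-aw^2/2$ for the first $N-m$ indices and $f_i(w)=bw^2/2$ for the others. Then $F(w)=\mu w^2/2$ and $|f_i''-\mu|\le c$, so (3) bounds the discrepancy by $\Delta$.

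Within an epoch, $w_t=(1-\mu y_t)w_0$, where $y_0=0$ and $y_{t+1}=(1-\eta f_{t+1}'')y_t+\eta$. Thus

$$y_{N-m}=\frac{(1+\eta a)^{N-m}-1}a\ge\eta,\qquad y_N=\frac1b+(1-\eta b)^m\Big(y_{N-m}-\frac1b\Big).$$

If $\eta b>1$, the last term is negative because $m$ is odd. If $\eta b\le1$, it is at most $e^{\eta(a(N-m)-bm)}/a=e^{-\eta\mu N}/a$. In both cases $y_N\le1/a+1/b\le50/\Delta$.

(b) Put $c=\Delta/30$ and $m=4S$. Let $q\in(0,1)$ solve $c(1-q)^2=\mu q$, so that $q\ge1-\sqrt{\mu/c}$. For orthonormal vectors $u_1,\dots,u_m$ chosen below, write $y_k=\langle u_k,w\rangle$ and $y_0=1$. Define

$$\varphi_k(w)=\tfrac12(y_{k-1}-y_k)^2\quad(1\le k\le m),\qquad\varphi_{m+1}(w)=\tfrac{1-q}2y_m^2 .$$

The first $N_1=\lceil N/2\rceil$ components and the remaining $N-N_1$ components are, respectively,

$$\frac\mu2\|w\|^2+\frac{cN}{N_1}\sum_{k\text{ odd}}\varphi_k(w),\qquad\frac\mu2\|w\|^2+\frac{cN}{N-N_1}\sum_{k\text{ even}}\varphi_k(w).$$

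All Hessians lie between $\mu I$ and $(\mu+6c)I\preceq LI$, so (3) bounds the discrepancy by $30c=\Delta$. Substitution into $\nabla F=0$ shows that $w^*=\sum_{k=1}^mq^ku_k$.

Divide the run into $2S$ phases, one for each visit to a group of components. At the start of phase $l$, choose $u_l$ orthogonal to all earlier queries and to $u_1,\dots,u_{l-1}$. Answer the queries of this phase using only the terms $\varphi_k$ with $k\le l$. At the end, choose the remaining orthonormal vectors orthogonal to all queries and to $\bar w$. The dimension permits these choices.

The answers agree with the final instance. Indeed, $\varphi_{l+1}$ belongs to the other group, and for $k\ge l+2$ both $\varphi_k$ and its gradient vanish at every query of phase $l$. Finally,

$$\|\bar w-w^*\|^2\ge\sum_{k=2S+1}^{4S}q^{2k}=q^{4S}\sum_{k=1}^{2S}q^{2k}\ge\tfrac12q^{4S}\|w^*\|^2 .\qquad\square$$

## 8 Discussion

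For sequential variance reduction, the discrepancy of the stored order takes the place of the smoothness constant in the leading term of the complexity. This yields tight rates for SIG and for deterministic sequential methods, with $\mathcal O(1)$ stored vectors, non-convex components and a proximal term. It may also explain why [Xie et al., 2018] observed SIG to be competitive with randomized SVRG.

Our constants are large and unoptimized, and we make no empirical claim for SIG-A. The theorems do not cover the particular momentum scheme SIG-M of [Xie et al., 2018]. We have not shown optimality for $\Delta<\max\{120\mu,L/N\}$, or optimality of the powers of $d$ in Corollary 1.

## A Proof of Lemma 1

Conditions on sums of consecutive gradient errors appear in analyses of plain SGD [Lu et al., 2022, Koloskova et al., 2023]. Those conditions bound the size of the sums, whereas (2) bounds their Lipschitz constants. Our dyadic decomposition follows the idea behind the integral of [Young, 1936], and we use iterates as comparison points as in [Shamir and Zhang, 2013].

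**Step 1: the basic inequality.** For an interval $U\subseteq\{0,\dots,n-1\}$, write $h_U$ for the function $h_W$ of the window $W=\{i_t:t\in U\}$. Put $\tilde F=F+\langle G-\nabla F(w_0),\cdot\rangle$ and $\xi_t=h_{\{t\}}(w_t)-h_{\{t\}}(w_0)$. The search direction is $\nabla\tilde F(w_t)+\xi_t$. For $v\in\operatorname{dom}\psi$, optimality of the proximal step gives

$$\psi(w_{t+1})-\psi(v)+\langle\nabla\tilde F(w_t)+\xi_t,w_{t+1}-v\rangle\le\frac{\|w_t-v\|^2-\|w_{t+1}-v\|^2-\|w_{t+1}-w_t\|^2}{2\eta}.$$

Smoothness and convexity give

$$\tilde F(w_{t+1})-\tilde F(v)\le\langle\nabla\tilde F(w_t),w_{t+1}-v\rangle+\tfrac L2\|w_{t+1}-w_t\|^2 .$$

Add these, use $\eta\le1/L$, and sum over $t$. For $0\le a\le b\le n$,

$$2\eta\sum_{t=a+1}^b\big(\Psi(w_t)-\Psi(v)\big)+\|w_b-v\|^2\le\|w_a-v\|^2+2|I(a,b,v)|,\tag{7}$$

where $I(a,b,v)=\eta\sum_{t=a}^{b-1}\langle\xi_t,w_{t+1}-v\rangle$. Define

$$R=\max\big\{\sqrt N\tau,\operatorname{diam}\{w_0,\dots,w_n\}\big\},\qquad M=M(v)=\max\big\{R,\max_t\|w_t-v\|\big\}.$$

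Note that $M=R$ when $v$ is an iterate.

**Step 2: bounding the error by the movement.** Let $k=\lceil\log_2n\rceil$. For $0\le j\le k$, the blocks of level $j$ are the nonempty sets $[m2^j,(m+1)2^j)\cap\{0,\dots,n-1\}$. Denote their family by $\mathcal B_j$. A block of level $j\ge1$ is the union of one or two children of level $j-1$. For $B\in\mathcal B_j$, define

$$\omega(B)=\max\big\{\tau,\operatorname{diam}\{w_t,w_{t+1}:t\in B\}\big\},\qquad\Gamma(B)=\delta_j\omega(B)+\sum_{C\text{ child of }B}\Gamma(C),$$

and let $Q^2=\max_j\sum_{B\in\mathcal B_j}\omega(B)^2$. Since $|\mathcal B_i|\le2N2^{-i}$, the Cauchy–Schwarz inequality gives

$$\eta\sum_{B\in\mathcal B_j}\Gamma(B)=\eta\sum_{i\le j}\delta_i\sum_{C\in\mathcal B_i}\omega(C)\le\eta\sqrt{2N}\,Q\sum_i2^{-i/2}\delta_i\le\sqrt2\gamma Q.\tag{8}$$

Set $\phi_U(x,y)=\langle h_U(x)-h_U(w_0),y-v\rangle$, which is additive in $U$. Let $U\subseteq B\in\mathcal B_j$ be an interval, and let $x,y,x',y'$ be among the iterates defining $\omega(B)$. By (2),

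$$\begin{aligned}
|\phi_U(x,y)-\phi_U(x',y')|&\le\|h_U(x)-h_U(x')\|\,\|y-v\|+\|h_U(x')-h_U(w_0)\|\,\|y-y'\|\\
&\le2M\delta_j\omega(B).
\end{aligned}\tag{9}$$

We claim that every interval $U\subseteq B$ satisfies

$$\Big|\sum_{t\in U}\langle\xi_t,w_{t+1}-v\rangle-\phi_U(w_{\min B},w_{\min B})\Big|\le2M\Gamma(B).\tag{10}$$

At level $0$ this is (9). At a higher level, split $U$ between the children and apply induction. The first child has the same left endpoint as $B$. For the second child, replacing its left endpoint by that of $B$ costs at most $2M\delta_j\omega(B)$ by (9). This proves (10).

For the single block of level $k$, the subtracted term is $\phi_U(w_0,w_0)=0$. Hence (8) and (10) imply

$$|I(a,b,v)|\le3\gamma M(v)Q\qquad(0\le a\le b\le n).\tag{11}$$

**Step 3: bounding the movement by the error.** For $t\ge1$, put $e_t=\Psi(w_t)-\Psi(\hat w)\ge0$. Inequalities (7) and (11) with $v=\hat w$ give

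$$2\eta\sum_{t=1}^ne_t\le R^2+6\gamma RQ.\tag{12}$$

Let $A,B$ be consecutive blocks of level $j$, so that $|A|=2^j$. Choose $a\in\{t+1:t\in A\}$ with the smallest $e_a$. For $\min B\le b\le\max B+1$ we have $0\le b-a\le2^{j+1}$. Thus (7) with $v=w_a$ yields

$$\|w_b-w_a\|^2\le2\eta(b-a)e_a+2|I(a,b,w_a)|\le4\eta\sum_{t\in A}e_{t+1}+2|I(a,b,w_a)| .$$

Split $\{a,\dots,b-1\}$ between $A$ and $B$, and apply (10) to both parts. The points $w_{\min A}$ and $w_{\min B}$ are within $\omega(A)$ of $w_a$. Each of the two $\phi$ terms therefore has absolute value at most $\delta_jR\,\omega(A)\le R\Gamma(A)$. It follows that

$$|I(a,b,w_a)|\le\eta R\big(4\Gamma(A)+2\Gamma(B)\big).$$

Since $\omega(B)^2\le\tau^2+4\max_b\|w_b-w_a\|^2$, we get

$$\omega(B)^2\le\tau^2+16\eta\sum_{t\in A}e_{t+1}+8\eta R\big(4\Gamma(A)+2\Gamma(B)\big).$$

Sum over consecutive pairs and bound $\omega^2$ of the first block by $R^2$. By $n\tau^2\le R^2$, (8) and (12),

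$$Q^2\le2R^2+8(R^2+6\gamma RQ)+48\sqrt2\,\gamma RQ\le10R^2+RQ .$$

Hence $Q\le4R$, and (11) becomes

$$|I(a,b,v)|\le12\gamma R\,M(v).\tag{13}$$

**Step 4: conclusion.** Apply (7) from the index of $\hat w$ to $n$, with $v=\hat w$. By (13),

$$\|w_n-\hat w\|^2\le24\gamma R^2.\tag{14}$$

Now fix any $v\in\operatorname{dom}\psi$, and put $D=\|v-w_0\|$ and $q=\Psi(\hat w)-\Psi(v)$. Since $M(v)\le R+D$, inequalities (7) and (13) give

$$2\eta bq+\|w_b-v\|^2\le Z:=D^2+24\gamma R(R+D)\qquad(0\le b\le n).$$

This implies $2\eta nq+\|w_b-v\|^2\le2Z$ for every $b$. Indeed, if $q\le0$ then $nq\le bq$, and if $q>0$ then each of the two terms is at most $Z$.

Some $w_b$ is at least half the diameter away from $v$, so $4\|w_b-v\|^2\ge R^2-N\tau^2$. Moreover,

$$48\gamma R(R+D)\le\tfrac3{64}(R^2+RD)\le\tfrac1{16}R^2+D^2 .$$

Therefore $2\eta nq+\frac3{16}R^2\le3D^2+N\tau^2$. Combining this with (14) proves (4). □

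## B Proof of Lemma 2

The last sweep is the single step $x_{J+1}=\operatorname{prox}_{\eta\psi}(x_J-\eta G_J)$ with $\psi=r+\frac{\lambda_J}2\|\cdot-c_J\|^2$. Its optimality condition says that $g-\nabla F(x_{J+1})\in\partial r(x_{J+1})$. This proves the first claim.

Stage $j$ is a sweep on the $\lambda_j$-strongly convex function

$$\Psi_j=P+\langle G_j-\nabla F(x_j),\cdot\rangle+\tfrac{\lambda_j}2\|\cdot-c_j\|^2 .$$

Let $x_j^*$ be its minimizer, and write

$$D_j=\|x_j-x_j^*\|,\quad\bar\tau=\sqrt N\tau,\quad E_j=D_j+\bar\tau,\quad m_j=x_{j+1}-x_j .$$

Apply Lemma 1 with $\gamma=2^{-18}$ and $v=x_j^*$. Since $\eta n_j\lambda_j=2^{11}$,

$$2^{11}\big(\|\hat w-x_j^*\|^2+\|x_{j+1}-\hat w\|^2\big)\le3E_j^2 .$$

Thus $\|x_{j+1}-x_j^*\|^2\le3E_j^2/2^{10}$, and consequently

$$\|x_{j+1}-x_j^*\|\le\tfrac1{18}E_j,\qquad\max\{\|m_j\|,\tau\}\le\tfrac{19}{18}E_j.\tag{15}$$

For $j<J$, let $\zeta_j=\big(h_{W_j}(x_{j+1})-h_{W_j}(x_j)\big)/n_j$. The updates of $G_j$ and $c_j$ imply

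$$G_{j+1}-\nabla F(x_{j+1})=\sum_{i\le j}\zeta_i,\qquad\Psi_{j+1}=\Psi_j+\tfrac{\lambda_j}2\|\cdot-x_{j+1}\|^2+\langle\zeta_j,\cdot\rangle+\text{const}.$$

By Definition 1, $\delta_{J-j}\le\sqrt{n_jN}\Delta\le2^{-18}/\eta=2^{-29}n_j\lambda_j$. So (2) and (15) give $\|\zeta_j\|\le2^{-28}\lambda_jE_j$.

Adding a quadratic centered at $x_{j+1}$ cannot move the minimizer farther from $x_{j+1}$. Adding the linear term then moves it by at most $\|\zeta_j\|/\lambda_{j+1}$. Hence $D_{j+1}\le E_j/18+2^{-29}E_j\le E_j/16$, and by induction

$$E_j\le16^{-j}D_0+2\bar\tau.\tag{16}$$

The identity $\lambda_{j+1}(x_{j+1}-c_{j+1})=\lambda_j(x_{j+1}-c_j)$ yields $\lambda_J(x_{J+1}-c_J)=\sum_{j=0}^J\lambda_jm_j$. Therefore $e:=g+\rho(x_{J+1}-x_0)$ equals

$$e=\Big[\nabla F(x_{J+1})-\nabla F(x_J)-\frac{m_J}\eta\Big]-\sum_{j<J}\zeta_j-\sum_{j=1}^J(\lambda_j-\rho)m_j .$$

The bracket has norm at most $2\|m_J\|/\eta=2^{-10}\lambda_J\|m_J\|$. Using (15), (16) and $\lambda_j=2^j\rho$,

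$$\|e\|\le2^{-9}\sum_{j=0}^J\lambda_jE_j+\frac{19}{18}\sum_{j=1}^J\lambda_jE_j\le\frac{\rho D_0}6+5\lambda_J\bar\tau .$$

The same bounds give

$$\|x_{J+1}-x_0\|\ge D_0-\frac{E_0}{18}-\frac{19}{18}\sum_{j=1}^JE_j\ge\frac56D_0-3(J+1)\bar\tau .$$

Eliminating $D_0$ and using $(J+1)\rho\le\lambda_J$, we conclude that $\|e\|\le\frac\rho5\|x_{J+1}-x_0\|+6\lambda_J\bar\tau$. □

## C Proof of Proposition 1

Choose the order uniformly at random. There are at most $N^2$ nonempty windows, and a window of length $n$ is a uniformly random $n$-subset $W$. We use two standard bounds for such subsets.

First, for numbers $y_i\in[-b,b]$ with mean $\bar y$ [Hoeffding, 1963],

$$\Pr\Big(\sum_{i\in W}(y_i-\bar y)>t\Big)\le e^{-t^2/(2nb^2)}.\tag{17}$$

Second, for symmetric $d\times d$ matrices with $\sum_iY_i=0$ and $\|Y_i\|\le b$,

$$\Pr\Big(\Big\|\sum_{i\in W}Y_i\Big\|>t\Big)\le2d\,e^{-t^2/(8nb^2)}.\tag{18}$$

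This is the matrix Hoeffding inequality of [Tropp, 2012], whose trace-exponential bound carries over to sampling without replacement by [Gross and Nesme, 2010].

(a) Apply (18) to $Y_i=\nabla^2f_i-\nabla^2F$ with $b=2L$ and $t=L\sqrt{32nH}$. By a union bound, with probability at least $1-p$ every $h_W$ is $6L\sqrt{|W|H}$-Lipschitz.

(b) Take a $(\tau/N)$-net of $X$ with at most $(1+2NR_0/\tau)^d$ points and a $\frac12$-net of the unit sphere with at most $5^d$ points. For $x,y$ in the first net and $u$ in the second, apply (17) to the numbers $\langle u,\nabla f_i(x)-\nabla f_i(y)\rangle$, with $b=L\|x-y\|$ and $t=b\sqrt{2nH}$. By a union bound, with probability at least $1-p$ all windows and all pairs of net points satisfy

$$\|h_W(x)-h_W(y)\|\le2L\sqrt{2|W|H}\,\|x-y\| .$$

Each $h_W$ is $2NL$-Lipschitz. Passing to nearest net points gives, for all $x,y\in X$,

$$\|h_W(x)-h_W(y)\|\le2L\sqrt{2|W|H}\Big(\|x-y\|+\frac{2\tau}N\Big)+4L\tau\le9L\sqrt{|W|H}\max\{\|x-y\|,\tau\},$$

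where we used $N\ge4$ and $H\ge1$.

In both cases $\delta_j=9L\sqrt{2^jH}$ is admissible in Definition 1, and $\sum_j2^{-j/2}\delta_j=9(\ell+1)L\sqrt H$. □
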